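# Optimal Control with a Wrong Koopman Input Matrix: A Hidden Game and Its Exact Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted linear Koopman model responds to the input through one constant matrix, whereas the input gain of a nonlinear plant usually varies with the state. This paper asks which problem an actor–critic method solves when its critic learns from the plant and its actor differentiates through such a model, as in the PGDK method of Hao, Heredia, and Mou. Under fast sampling the answer is a zero-sum game: the rest points of learning solve an Isaacs equation whose disturbance matrix is the model's error. A relative error $\kappa<1$ raises the cost by at most the sharp factor $1/(1-\kappa^2)$. For linear plants with input matrix $B$, a rest point exists for every stabilizable drift and every cost exactly when the model's input matrix is $BM$ with $\|I-M\|<1$. It is also stable for every ratio of step sizes exactly when $\|(I+\mathrm i\omega M)^{-1}(I-M)\|\le1$ for all real $\omega$. For symmetric $M$, convergence is global and exponential, even from destabilizing gains. The convergence results extend to the sampled iteration on nonlinear plants, with polynomial features and data near the target.

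## I. Introduction

Many learning controllers evaluate a policy on the real system and improve it with an approximate model [4], [5]. In continuous time, the improvement step needs only the input gain of the plant and not its drift [2], [3]. The input gain is therefore the part of the model on which such methods rely.

The Koopman operator provides a convenient model class. Hao, Heredia, and Mou [1] proposed *policy gradient with deep Koopman representation* (PGDK), in which the actor differentiates the critic through a one-step lifted linear prediction. The input Jacobian of this prediction is constant, however rich the lifting is. Exact models of this kind require special structure [6], [7], and a state-dependent input gain leaves an error that more data cannot remove. The analysis in [1] assumes an exact model, and otherwise treats the error as a bounded gradient bias.

Earlier robustness results are mostly perturbative. Policy and value iteration tolerate sufficiently small errors, with plant-dependent thresholds [8], [9]. Lin *et al.* [10] give sufficient stability conditions and cost bounds for nonlinear controllers designed on a wrong model. Closest to our question, Vemula *et al.* [11] describe the limit of finite-horizon iterative learning control with a wrong linear model by a nonsymmetric Riccati recursion, and bound its suboptimality. An acute angle between the surrogate and true gradients ensures descent of a single action update [12]. For coupled actor–critic learning of the discrete-time linear quadratic regulator (LQR) without model bias, [13] assumes that all iterates are stabilizing, and [14] uses a stabilizing initial gain and small actor steps.

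This paper determines what PGDK computes under a persistent error of any size, and exactly which errors it tolerates. Its contributions are the following:

- The rest points are identified with the solutions of an $H_\infty$ game against the model's error. This gives a sharp cost bound for nonlinear plants and exact existence conditions for linear ones (Theorems 1 and 2).
- For all admissible symmetric errors, linear-quadratic learning converges globally at an explicit rate. It needs neither time-scale separation nor a stabilizing initial gain (Theorem 3).
- For general errors, one frequency-domain inequality is necessary and sufficient for stable learning on all linear plants. It gives a phase margin of about $42.9^\circ$, although a stabilizing rest point exists for all angles below $60^\circ$ (Theorem 4).
- Convergence is transferred to the sampled, finite-data iteration on nonlinear plants (Theorem 5).

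Section II poses the problem and Section III states the results. Section IV works out two examples, and Section V concludes. All proofs are in the Appendix.

***Notations.*** The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $A$, we write $A'$ for its transpose, $A^*$ for its conjugate transpose, and $\mathrm{Tr}\,A$ for its trace. The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order. Gradients are columns.

## II. The Problem

Consider the plant and cost
$$
\dot x=a(x)+b(x)u,\qquad J=\int_0^\infty e^{-\rho t}\big(q(x)+\|u\|^2\big)\,dt, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\rho\ge0$. The maps $a,b$ are smooth and Lipschitz, and $a(0)=0$. The function $q\ge0$ is smooth, with $q(x)=x'Qx+O(\|x\|^3)$ and $Q\succ0$. Other constant input weights reduce to (1) by rescaling $u$. Let $J^*$ be the optimal cost and $J^\mu$ the cost of a policy $\mu$. Set
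$$
A=\frac{\partial a}{\partial x}(0)-\frac\rho2I,\qquad B=b(0),
$$
and assume that $B$ has full column rank.

Sampling with period $h$, by an Euler step or a zero-order hold, gives $x^+=f_h(x,u)$. We use the stage cost $h(q+\|u\|^2)$ and the discount factor $\gamma=e^{-\rho h}$. Write the Koopman model, with lifting $g$, as
$$
\hat f_h(x,u)=C_g\big(A_g\,g(x)+B_gu\big)=x+h\big(\hat a(x)+\hat Bu\big).
$$
Here $\hat a$ is any smooth map with $\hat a(0)=0$, and $\hat a,\hat B$ are kept fixed as $h$ varies. The error in the input matrix is
$$
\Delta(x)=b(x)-\hat B .
$$

A critic $V$ and a policy $\mu$ generate a temporal-difference (TD) error and an actor signal:
$$
\begin{aligned}
\delta(x)&=h\big(q(x)+\|\mu(x)\|^2\big)+\gamma V\big(f_h(x,\mu(x))\big)-V(x),\\
\varepsilon(x)&=\tfrac12\nabla_u\big[h\|u\|^2+\gamma V(\hat f_h(x,u))\big]_{u=\mu(x)} .
\end{aligned}
$$
Let $\Pi_V$ and $\Pi_\mu$ be the least-squares fits, over the data states, onto the critic and actor features. We study
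$$
V_{k+1}=V_k+\alpha\,\Pi_V\delta_k,\qquad \mu_{k+1}=\mu_k-\alpha\eta\,\Pi_\mu\varepsilon_k, \tag{2}
$$
where $\alpha\in(0,1]$ and $\eta>0$ is the ratio of step sizes. Dividing the signals by $h$ and letting $h\to0$ defines the *learning flow* in the time $\tau=k\alpha h$:
$$
\partial_\tau V=q+\|\mu\|^2+\nabla V'(a+b\mu)-\rho V,\qquad
\partial_\tau\mu=-\eta\big(\mu+\tfrac12\hat B'\nabla V\big). \tag{3}
$$
If $V=x'Px+\cdots$ and $\mu=-Kx+\cdots$, the lowest-order terms obey the closed system
$$
\dot P=(A-BK)'P+P(A-BK)+Q+K'K,\qquad \dot K=\eta(\hat B'P-K). \tag{4}
$$
For a linear plant with quadratic cost, quadratic critic, and linear policy, (4) is the whole flow.

The **problem of interest** is to identify the control problem solved by the rest points of (3), and to determine the matrices $\hat B$ for which these points exist and attract the learning process.

**Remark 1.** Iteration (2) is the actor–critic step of [1] under four conventions:

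- The model is frozen after training.
- Transitions from the data states use the current policy.
- The features are orthonormal on the data.
- The critic takes the TD(0) step. The analysis in [1] invokes the TD(0) convergence theorem, although its update is written as the gradient of the squared TD error.

The last two conventions play no role in Theorems 1 and 2, which concern only the zeros of the limiting signals.

## III. Main Results

We first explain the difficulties and the ideas that resolve them. We then describe the rest points, and finally analyze convergence.

### A. Challenges and Key Ideas

With $\Delta\ne0$, the actor no longer follows the gradient of the true cost. At a rest point that gradient is generally nonzero, so actor errors feed into the critic at first order. The cost is thus no longer a Lyapunov function, and it is infinite at destabilizing gains in any case.

Three ideas are used. First, completing a square turns the actor's bias into the move of an opponent, which leads to an equation of $H_\infty$ control [15]. Second, we measure the critic error by Stein's log-determinant loss [17]. Its cross term with the actor error then cancels once the latter is weighted by the unknown gain, a device borrowed from adaptive control [18]. Third, the linearized flow reduces, in every polynomial degree, to one family of $n\times n$ matrices. Nonlinear plants can then be treated degree by degree, as in Al'brekht's method [19].

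### B. The Game Solved by PGDK

**Definition 1.** A *rest point* of (3) is a pair $(V,\mu)$ at which both right-hand sides vanish, with $V\in C^2(\mathbb R^n)$ and $0\le V\le L(q+\rho)$ for some constant $L$. A *rest point* of (4) is an equilibrium $(\bar P,\bar K)$ with $\bar P\succ0$.

**Theorem 1.** *Let $V$ satisfy the regularity and growth conditions of Definition 1.*

*(i) The pair $(V,\mu)$ is a rest point of (3) if and only if $V$ solves the Isaacs equation*
$$
\rho V=\min_u\max_w\Big\{q+\|u\|^2-\|w\|^2+\nabla V'\big(a+bu+\Delta w\big)\Big\} \tag{5}
$$
*and $\mu$ is the sum of the minimizer and the maximizer in (5). In that case $J^\mu=V$.*

*(ii) Suppose that $\hat B=b(x)M(x)$ with $\|I-M(x)\|\le\kappa<1$ for all $x$. Then every rest point satisfies*
$$
J^*\le J^\mu\le\frac{J^*}{1-\kappa^2}. \tag{6}
$$
*The constant cannot be improved for any $\kappa$.*

The learned controller applies both players' moves to the real plant, where no opponent is present, and its true cost solves the equation of the game. The factor in (6) is independent of the plant, the discount, and the error in the drift.

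**Remark 2.** Under convexity, (6) does not need fast sampling. Take any $C^1$ plant $x^+=f(x,u)$, with stage cost $q+\|u\|^2$ and discount $\gamma\in(0,1]$. Suppose that $\delta\equiv0$, $\varepsilon\equiv0$, and $0\le V\le L(q+1-\gamma)$. Suppose also that the model predicts correctly at $u=\mu(x)$ and that $u\mapsto V(f(x,u))$ is convex. If $C_gB_g=\frac{\partial f}{\partial u}(x,\mu(x))M(x)$ with $\|I-M(x)\|\le\kappa<1$, then (6) holds.

A rest point of (3) with $V(0)=0$ yields a rest point of (4) through its quadratic part. The next result therefore also gives necessary conditions for nonlinear plants. In statements about (4), $\Delta$ means $B-\hat B$.

**Theorem 2.** *(i) System (4) has a rest point if and only if some $Y\succ0$ satisfies*
$$
AY+YA'+YQY+\Delta\Delta'\preceq BB'. \tag{7}
$$

*(ii) Fix $B$ and $\hat B$. A rest point exists for every $Q\succ0$ and every $A$ with $(A,B)$ stabilizable if and only if*
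$$
\hat B=BM\quad\text{with}\quad\|I-M\|<1. \tag{8}
$$
*The rest point is then unique.*

Inequality (7) is jointly convex in $(Y,\hat B)$. For a given plant, the models that admit a rest point thus form a convex set, symmetric about $B$. The norm condition in (8) is equivalent to $M^{-1}+(M^{-1})'\succ I$, which is the classical LQR margin condition [16].

### C. Analysis

Fix a rest point $(\bar P,\bar K)$ of (4), and let $c_0>0$ be the smallest eigenvalue of $\bar P^{-1}Q$. For a symmetric $X\succ0$, define
$$
\Phi_X=\mathrm{Tr}(\bar P^{-1}P)-\log\det(\bar P^{-1}P)-n+\frac1\eta\mathrm{Tr}\big(X(K-\bar K)\bar P^{-1}(K-\bar K)'\big).
$$
This function vanishes only at the rest point, and its sublevel sets in $\{P\succ0\}$ are compact. Linear changes of state coordinates preserve $\Phi_X$, $c_0$, and the form of (4).

**Lemma 1.** *Choose coordinates with $\bar P=I$. Let $v_i$ be orthonormal eigenvectors of $P\succ0$ with eigenvalues $p_i$, and put $e_i=(K-\bar K)v_i$. Along (4),*
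$$
\begin{aligned}
-\dot\Phi_X=\sum_{i=1}^n\Big[&\frac{(p_i-1)^2}{p_i}v_i'Qv_i+\frac{\|(K-\hat B'P)v_i\|^2}{p_i}\\
&+e_i'(2X-I)e_i+2(p_i-1)v_i'(B-\hat BX)e_i\Big].
\end{aligned} \tag{9}
$$

If $\hat B=BM$ with $M$ symmetric and positive definite, the choice $X=M^{-1}$ removes the last term.

**Theorem 3.** *(i) Let $(A,B)$ be stabilizable and $\hat B=BM$, with $M$ symmetric and $0\prec M\prec2I$. For every $\eta>0$, every $P(0)\succ0$, and every $K(0)$, the solution of (4) exists for all $\tau\ge0$ and satisfies*
$$
\Phi_{M^{-1}}(\tau)\le e^{-c\tau}\,\Phi_{M^{-1}}(0),\qquad c=\min\{c_0,\ \eta(2-\|M\|)\}.
$$

*(ii) Let $\hat B=\sigma B$ with $\sigma\ge2$ or $\sigma<0$, and suppose that $A$ is not Hurwitz. Then, for every $\eta>0$, every solution with $P(0)\succ0$ is unbounded.*

Part (i) covers every symmetric matrix allowed by (8), and hence every single-input model allowed by (8).

**Remark 3.** Lemma 1 also treats errors outside the range of $B$. Suppose that $\ell\bar P\Delta\Delta'\bar P\prec Q$ for some $\ell>1$. On the set $\Phi_I\le\ell-1-\log\ell$ we have $p_i\le\ell$, so each summand of (9) dominates a fixed positive definite form in $((p_i-1)v_i,e_i)$. This set therefore lies in the basin of attraction, for every $\eta$.

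For nonsymmetric $M$, existence does not imply stability. To locate the boundary, let $W$ and $\nu$ be homogeneous polynomial perturbations of the critic and the policy, of degrees $j\ge2$ and $j-1$. The linearization of (3) acts within these degrees by
$$
\mathcal L_j\begin{bmatrix}W\\ \nu\end{bmatrix}=
\begin{bmatrix}\nabla W'(A-B\bar K)x+\rho(\frac j2-1)W+2x'\bar P\Delta\nu\\[2pt] -\eta(\nu+\frac12\hat B'\nabla W)\end{bmatrix}. \tag{10}
$$
In particular, $\mathcal L_2$ is the Jacobian of (4).

**Lemma 2.** *A number $\lambda\ne-\eta$ is an eigenvalue of $\mathcal L_j$ if and only if $\lambda-\rho(\frac j2-1)$ is a sum of $j$ eigenvalues, with repetition allowed, of*
$$
A_z=A-B\bar K-z\hat B\Delta'\bar P,\qquad z=\frac{\eta}{\eta+\lambda}.
$$

**Theorem 4.** *Fix $B$ and $\hat B$ satisfying (8). The rest point of (4) is locally exponentially stable for all $\eta>0$, all $Q\succ0$, and all $A$ with $(A,B)$ stabilizable if and only if*
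$$
\big\|(I+\mathrm i\omega M)^{-1}(I-M)\big\|\le1\qquad\text{for all }\omega\in\mathbb R. \tag{11}
$$
*If (11) fails, then for some such $(A,Q,\eta)$ the Jacobian has an eigenvalue with positive real part.*

One transfer matrix thus settles both questions. Its gain at zero frequency decides existence, and its peak gain decides stability.

For example, let $M$ be a planar rotation by $\varphi$, multiplied by $\sigma>0$. Since $\min_\omega|1+\mathrm i\omega\sigma e^{\pm\mathrm i\varphi}|=|\cos\varphi|$, conditions (8) and (11) become
$$
\sigma<2\cos\varphi\qquad\text{and}\qquad(\sigma-\cos\varphi)^2\le\cos2\varphi .
$$
For $\sigma=1$ these read $|\varphi|<60^\circ$ and $|\varphi|\le\arccos(\sqrt3-1)\approx42.9^\circ$. Beyond $45^\circ$, no rescaling of the model restores the guarantee.

We now return to iteration (2) on the nonlinear plant.

**Assumption 1.** For some $d\ge2$, the critic features span the monomials of degrees $2,\dots,d$, and the features of each policy component span those of degrees $1,\dots,d-1$. The data states are $r\mathcal D$, where $r>0$ and $\mathcal D$ is a finite set on which no nonzero polynomial of degree at most $d$ vanishes identically. Moreover, $\rho(1-2/d)<c_0$.

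The last inequality is automatic if $\rho=0$ or $d=2$.

**Theorem 5.** *Let $(A,B)$ be stabilizable, and let (8), (11), and Assumption 1 hold.*

*(i) Exactly one critic $\bar V$ with quadratic part $x'\bar Px$ solves (5) up to $O(\|x\|^{d+1})$. Put $\bar\mu=-\frac12\hat B'\nabla\bar V$.*

*(ii) Fix $\eta>0$ and a compact set $\mathcal C$ of initial pairs whose lowest-order parts lie in the basin of $(\bar P,\bar K)$ under (4). For symmetric $M$, it suffices that $P\succ0$ on $\mathcal C$. For all sufficiently small $h$ and $r$ and all $\alpha\in(0,1]$, iteration (2) converges geometrically from $\mathcal C$ to a single pair. Its coefficients are within $O(h+r)$ of those of $(\bar V,\bar\mu)$.*

Only the input gain at the target enters these hypotheses. The model drift $\hat a$ may be unrelated to $a$.

## IV. Examples

Both examples are solved in closed form, with $\rho=0$.

### A. LTI System

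**Setup.** Consider a harmonic oscillator with two actuators, whose orientation the model misjudges by about $53^\circ$:
$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\frac15\begin{bmatrix}3&4\\-4&3\end{bmatrix},\qquad \hat B=I,\qquad Q=\frac15I.
$$

**Analysis.** Here $\|I-M\|^2=4/5$. The unique rest point is $\bar P=\bar K=I$. It stabilizes the plant at cost $\sqrt5\,J^*$.

The eigenvalues of $A_z$ are $\frac15\big(-3\pm\mathrm i+(2\pm4\mathrm i)z\big)$. Their sum has negative real part for $|z|\le1$. By Lemma 2, the eigenvalues of $\mathcal L_2$ in the closed right half-plane are therefore, up to conjugation, the roots there of
$$
\lambda^2+\Big(\eta+\frac{6-2\mathrm i}5\Big)\lambda+\frac{2-10\mathrm i}5\,\eta=0 .
$$
The Hurwitz determinant of this complex quadratic is $\frac25\eta(\eta-\frac45)(\eta-\frac{24}5)$. Learning is thus locally stable for $\eta<4/5$ and for $\eta>24/5$, and unstable strictly between these values. Equal step sizes fail, although $\hat B'\nabla V$ always makes an acute angle with $B'\nabla V$.

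### B. Inverted Pendulum

**Setup.** Let $\ddot\vartheta=\sin\vartheta+(1-\beta\cos\vartheta)u$ with $0\le\beta<1$, sampled by Euler steps. Fit the Koopman matrices by population least squares, with angles uniform on $[-\pi,\pi]$ and zero-mean inputs independent of the state. Allow any lifting for which $x=C_gg(x)$.

**Analysis.** The matrix $C_g[A_g\ B_g]$ is the regression of $x^+$ on $(g(x),u)$. These regressors are orthogonal, so $\hat B=\mathbb E\,b(x)=[0,1]'$. Hence $M(x)=1/(1-\beta\cos\vartheta)$ and $\kappa=\beta/(1-\beta)$.

For $\beta<1/2$, Theorems 3 and 5 apply, and every rest point of (3) satisfies
$$
J^\mu\le\frac{(1-\beta)^2}{1-2\beta}\,J^* .
$$
For $\beta\ge1/2$ we have $M(0)\ge2$. There is then no rest point, and every solution of (4) with $P(0)\succ0$ is unbounded. The threshold is reached when the input gain at the target falls to half its average over the model's training data, whatever the lifting.

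## V. Concluding Remarks

Under fast sampling, PGDK with a wrong input matrix solves a zero-sum game against its own error. We have found the sharp worst-case price of that error, the exact condition for a rest point, and the exact condition for stable learning on all linear plants.

The results have three limits. Global convergence is proved for symmetric $M$, and we do not know whether (11) implies it in general. Theorem 1 describes globally smooth rest points without asserting that they exist. The nonlinear convergence theorem needs a short sampling period and data near the target.

## VI. Appendix

We repeatedly use the following consequence of variation of constants.

**(F)** Suppose that $\dot D=F'D+DF+G$, with continuous $F(\tau)$ and $G(\tau)\succeq0$. If $D(0)\succ0$, then $D(\tau)\succ0$ for all $\tau\ge0$ in the interval of definition.

### A. Proof of Theorem 1 and Remark 2

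*Part (i).* The optimizers in (5) are $u^\circ=-\frac12b'\nabla V$ and $w^\circ=\frac12\Delta'\nabla V$. Their sum is $-\frac12\hat B'\nabla V$, the policy at which the actor rests. For this policy,
$$
\|\mu\|^2+\nabla V'b\mu=\|\mu-u^\circ\|^2-\|u^\circ\|^2=\tfrac14\|\Delta'\nabla V\|^2-\tfrac14\|b'\nabla V\|^2 .
$$
The critic therefore rests exactly when
$$
\rho V=q+\nabla V'a-\tfrac14\|b'\nabla V\|^2+\tfrac14\|\Delta'\nabla V\|^2, \tag{12}
$$
which is (5).

Along the closed loop, the critic equation integrates to
$$
V(x_0)=\int_0^Te^{-\rho t}(q+\|\mu\|^2)\,dt+e^{-\rho T}V(x(T)).
$$
Since $V\ge0$, the input is square integrable on bounded intervals. Linear growth of $a,b$ and Gronwall's inequality exclude finite escape, and $J^\mu\le V$.

On any trajectory of finite cost, the bound $V\le L(q+\rho)$ makes $e^{-\rho t}V(x(t))$ integrable. Hence
$$
\liminf_{T\to\infty}e^{-\rho T}V(x(T))=0, \tag{13}
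$$
and $J^\mu=V$ follows.

*Part (ii).* Put $s=1-\kappa^2$. Since $\Delta=b(I-M)$, equation (12) gives, for every $u$,
$$
\rho V\le q+\nabla V'a-\tfrac s4\|b'\nabla V\|^2\le q+\frac{\|u\|^2}s+\nabla V'(a+bu).
$$
Integrating along any input of finite cost $J$ and using (13) gives $V\le J/s$. This proves (6).

For sharpness, take $\dot x=x+u$, $\rho=0$, $q=Qx^2$, and $\hat B=1+\kappa$. Equation (12) has the solution $V=(1+\sqrt{1+sQ})x^2/s$, while $J^*=(1+\sqrt{1+Q})x^2$. The ratio tends to $1/s$ as $Q\to0$.

*Remark 2.* Put $y=\frac\gamma2\nabla_u[V(f(x,u))]_{u=\mu(x)}$. The actor equation reads $\mu=-M'y$, so $\|\mu+y\|\le\kappa\|y\|$. Convexity and $\delta=0$ give
$$
V(x)-q-\gamma V(f(x,u))\le\|\mu\|^2+2y'(\mu-u)\le-s\|y\|^2-2y'u\le\frac{\|u\|^2}s .
$$
Summing along trajectories, with the discrete analogue of (13), gives $J^\mu=V\le J^*/s$. ∎

### B. Proof of Theorem 2

Put $S=BB'-\Delta\Delta'$ and $\mathcal R(P)=A'P+PA+Q-PSP$. The rest points of (4) are the pairs $(\bar P,\hat B'\bar P)$ with $\bar P\succ0$ and $\mathcal R(\bar P)=0$.

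Every semidefinite solution is definite, because $Pv=0$ would imply $v'Qv=0$. Expanding (12) to second order thus justifies the observation preceding the theorem.

*Part (i).* A rest point gives equality in (7) with $Y=\bar P^{-1}$. Conversely, (7) says that $\mathcal R(P_1)\preceq0$ for $P_1=Y^{-1}$. We use the standard Riccati comparison argument.

Solve $\dot P=\mathcal R(P)$ with $P(0)=0$. Then $\ddot P=(A-SP)'\dot P+\dot P(A-SP)$ and $\dot P(0)=Q$, so $\dot P\succ0$ by (F). The difference $D=P_1-P$ satisfies
$$
\dot D=F'D+DF-\mathcal R(P_1),\qquad F=A-\tfrac12S(P_1+P),
$$
so $D\succ0$ by (F). Thus $P$ is increasing and bounded. It converges to a positive definite zero of $\mathcal R$.

*Part (ii).* Under (8), $S=BR^{-1}B'$ with $R^{-1}=I-(I-M)(I-M)'\succ0$. Then $\mathcal R(P)=0$ is an LQR Riccati equation. It has a unique positive definite solution when $(A,B)$ is stabilizable and $Q\succ0$ [20].

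Conversely, suppose that (7) is always feasible. Taking $A=-I$ and $Q=tI$ gives $S\succeq tY^2-2Y\succeq-I/t$ for all $t>0$, so $S\succeq0$. It follows that $\ker B'\subseteq\ker\Delta'$, and hence $\hat B=BM$ for some $M$. As $B'$ is onto, $S\succeq0$ also gives $\|I-M\|\le1$.

If equality held, some unit vector $v$ would satisfy $B'v\ne0$ and $v'Sv=0$. Take $A=vv'-I$. Its only mode outside the open left half-plane is $v$, so $(A,B)$ is stabilizable. Since $A'v=0$, inequality (7) gives $v'YQYv\le0$, a contradiction. ∎

### C. Proof of Lemma 1 and Theorem 3

*Lemma 1.* With $\bar P=I$, we have $\bar K=\hat B'$ and
$$
(A-B\bar K)+(A-B\bar K)'=-Q-\hat B\hat B' .
$$
Evaluate the traces in $\dot\Phi_X$ in the basis $v_i$ at a fixed time. No eigenvector is differentiated, and we obtain
$$
\dot\Phi_X=\sum_i\Big[\frac{p_i-1}{p_i}\,v_i'\dot Pv_i+\frac2\eta\,e_i'X\dot Kv_i\Big].
$$
Drop the index and put $y=\hat B'v$, so that $Kv=y+e$ and $\hat B'Pv=py$. By (4),
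$$
\begin{aligned}
v'\dot Pv&=-(p-1)v'Qv+\|y+e\|^2-p\|y\|^2-2p\,v'Be,\\
\dot Kv/\eta&=(p-1)y-e .
\end{aligned}
$$
Substituting these expressions and using the identity
$$
\frac{p-1}p\big(\|y+e\|^2-p\|y\|^2\big)=\|e\|^2-\frac1p\|y+e-py\|^2
$$
gives (9).

*Theorem 3(i).* The rest point exists by Theorem 2, and $P(\tau)\succ0$ by (F). Take coordinates with $\bar P=I$ and set $X=M^{-1}$, so that $B-\hat BX=0$. We have
$$
v_i'Qv_i\ge c_0,\qquad\frac{(p-1)^2}p\ge p-1-\log p,\qquad 2X-I\succeq(2-\|M\|)X .
$$
The middle inequality is equivalent to $\log p\ge1-1/p$. Since
$$
\Phi_X=\sum_i\Big[p_i-1-\log p_i+\frac1\eta e_i'Xe_i\Big],
$$
identity (9) yields $\dot\Phi_X\le-c\,\Phi_X$. Compactness of the sublevel sets gives global existence.

*Theorem 3(ii).* Let $Av=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. By (4) and (F),
$$
\frac d{d\tau}\,v^*\Big(P+\frac{K'K}{\sigma\eta}\Big)v
=2\operatorname{Re}\lambda\;v^*Pv+v^*Qv+\Big(1-\frac2\sigma\Big)\|Kv\|^2\ge v^*Qv .
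$$
A bounded solution would exist for all time, and this inequality rules that out. ∎

### D. Proof of Lemma 2 and Theorem 4

*Lemma 2.* For $\lambda\ne-\eta$, the second row of the eigenvalue equation gives $\nu=-\frac z2\hat B'\nabla W$. The first row becomes
$$
\big(\lambda-\rho(\tfrac j2-1)\big)W=\nabla W'A_zx .
$$
In complex coordinates that make $A_z$ triangular, the operator $W\mapsto\nabla W'A_zx$ is triangular on the lexicographically ordered monomials of degree $j$. Its diagonal entries are the sums of $j$ eigenvalues of $A_z$.

*A reformulation of (11).* By (8), the eigenvalues of $M$ have positive real parts. Put
$$
N=M^{-1},\qquad Z=N-I,\qquad H(z)=I+zZ'+\bar zZ,
$$
so that $\Delta=\hat BZ$. For $z=1/(1+\mathrm i\omega)$,
$$
(1+\omega^2)H(z)=(N-\mathrm i\omega I)(N-\mathrm i\omega I)^*-ZZ',
$$
and $(N-\mathrm i\omega I)^{-1}Z=(I-\mathrm i\omega M)^{-1}(I-M)$. Hence (11) holds exactly when $H(z)\succeq0$ at all these points. Also, (8) gives $H(1)\succ0$.

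Together with $0$, these points form the boundary of the disc $\mathbb D=\{|z-\frac12|\le\frac12\}$. Since $H$ is real-affine in $z$ and $H(0)=I$, condition (11) is equivalent to $H\succeq0$ on $\mathbb D$.

*Sufficiency.* The rest point equations and $\Delta'\bar P=Z'\bar K$ give
$$
A_z^*\bar P+\bar PA_z=-Q-\bar K'H(z)\bar K .
$$
For $z\in\mathbb D$, every eigenvalue of $A_z$ therefore has real part at most $-c_0/2$.

Suppose that $\mathcal L_j$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Then $\eta/(\eta+\lambda)\in\mathbb D$, and Lemma 2 gives $2\operatorname{Re}\lambda\le\rho(j-2)-jc_0$. Consequently,
$$
\mathcal L_j\text{ is Hurwitz whenever }\rho(1-2/j)<c_0. \tag{14}
$$
The case $j=2$ proves sufficiency.

*Necessity.* Suppose that $\xi^*H(z_0)\xi<0$, where $z_0=1/(1+\mathrm i\omega_0)$. Then $\omega_0\ne0$, and after conjugating we may assume $\omega_0>0$.

On real vectors, the form $H(z_0)$ agrees with $H(\operatorname{Re}z_0)$, a convex combination of $H(0)$ and $H(1)$, and so is positive. Thus $\xi$ is not a complex multiple of a real vector, and $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent. Since $\hat B'$ is onto, we can choose real state coordinates in which
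$$
\hat B'v=\xi,\qquad v=\tfrac1{\sqrt2}[1,\mathrm i,0,\dots,0]' .
$$

Let $\Omega$ have the upper left block $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and zeros elsewhere. It is normal, and $\mathrm i$ is a simple eigenvalue with eigenvector $v$. Choose $0<\epsilon<-\xi^*H(z_0)\xi$. For large $\varpi>0$, set
$$
Q=\epsilon I,\qquad A=\varpi\Omega-\tfrac12(Q+\hat B\hat B')+B\hat B',\qquad\eta=\frac{2\varpi}{\omega_0}.
$$
Then $A-B\hat B'$ has negative definite symmetric part, so $(A,B)$ is stabilizable. The rest point is $(I,\hat B')$, and
$$
A_z=\varpi\Omega-\tfrac12(Q+\hat B\hat B')-z\hat BZ'\hat B' .
$$

By first-order perturbation of a simple eigenvalue [21], $A_z$ has an eigenvalue
$$
\Lambda(z)=\mathrm i\varpi+\phi(z)+O(1/\varpi),\qquad\phi(z)=-\tfrac12(\epsilon+\|\xi\|^2)-z\,\xi^*Z'\xi .
$$
It is continuous in $z$, and the error is uniform for $|z|\le2$. Moreover,
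$$
2\operatorname{Re}\phi(z_0)=-\epsilon-\xi^*H(z_0)\xi>0 .
$$

On the closed disc with center $\phi(z_0)$ and radius $\frac12\operatorname{Re}\phi(z_0)$, consider the map
$$
\chi\mapsto\Lambda\Big(\frac1{1+\mathrm i\omega_0+\omega_0\chi/\varpi}\Big)-\mathrm i\varpi .
$$
It converges uniformly to the constant $\phi(z_0)$ as $\varpi\to\infty$. For large $\varpi$, Brouwer's theorem therefore gives a fixed point $\chi$.

The number $\lambda=2\mathrm i\varpi+2\chi$ has positive real part and satisfies $\lambda=2\Lambda(\eta/(\eta+\lambda))$. By Lemma 2, it is an eigenvalue of $\mathcal L_2$. ∎

### E. Proof of Theorem 5

*1) The truncated flow.* Let $\theta$ collect the coefficients of $(V,\mu)$. Let $\dot\theta=G(\theta)$ be (3) with the critic equation truncated after Taylor degree $d$. Write $\theta_j=(V_j,\mu_{j-1})$ for the homogeneous parts of degrees $j$ and $j-1$.

The block $\theta_2$ follows (4). For $3\le j\le d$, collecting terms and using $\nabla V_j'x=jV_j$ gives
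$$
\begin{aligned}
\dot V_j&=\nabla V_j'(A-BK)x+\rho(\tfrac j2-1)V_j+2x'(PB-K')\mu_{j-1}+R_j(\theta_2,\dots,\theta_{j-1}),\\
\dot\mu_{j-1}&=-\eta\big(\mu_{j-1}+\tfrac12\hat B'\nabla V_j\big),
\end{aligned}
$$
where $R_j$ is a polynomial map. This system is affine in $\theta_j$. At $(\bar P,\bar K)$ we have $\bar PB-\bar K'=\bar P\Delta$, so its matrix is $\mathcal L_j$, which is Hurwitz by (14).

Solving successively for $j=3,\dots,d$ gives a unique equilibrium $\bar\theta$ extending $(\bar P,\bar K)$. The computation leading to (12) identifies it with $(\bar V,\bar\mu)$, which proves (i). The Jacobian $DG(\bar\theta)$ is block triangular with diagonal blocks $\mathcal L_j$, so it is Hurwitz.

Suppose that $\theta_2,\dots,\theta_{j-1}$ converge to their equilibrium values. Then $\theta_j$ solves a linear equation whose matrix tends to a Hurwitz matrix and whose forcing converges. It therefore converges to its equilibrium value as well. By induction, $\mathcal C$ lies in the basin of $\bar\theta$.

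*2) Consistency.* The functions $\delta/h$ and $\varepsilon/h$ extend smoothly in $(x,\theta,h)$ to $h=0$, where $(\delta/h,-\eta\varepsilon/h)$ equals the right-hand side of (3). For all $(\theta,h)$, they are $O(\|x\|^2)$ and $O(\|x\|)$, respectively.

The Taylor polynomial of $\delta/h$ of degree $d$ thus lies in the critic space, and $\Pi_V$ reproduces it. The remainder is $O(r^{d+1})$ on $r\mathcal D$. Least-squares fitting commutes with dilation, so the fit of the remainder has degree-$j$ coefficients of size $O(r^{d+1-j})=O(r)$.

The same argument applies to $\varepsilon/h$, with degree $d-1$, and to the $\theta$-derivatives of both signals. Hence (2) reads
$$
\theta_{k+1}=\theta_k+s\,\tilde G(\theta_k),\qquad s=\alpha h,
$$
where $\tilde G-G=O(h+r)$ in the $C^1$ norm on compact sets.

*3) Convergence.* Choose an inner product, with norm $|\cdot|$, and a constant $c_1>0$ such that $\langle DG(\bar\theta)\zeta,\zeta\rangle\le-3c_1|\zeta|^2$. There is a closed ball $\mathcal B$ about $\bar\theta$, of radius $r_0$, on which
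$$
\langle D\tilde G\,\zeta,\zeta\rangle\le-2c_1|\zeta|^2
$$
for all small $h$ and $r$. For small $s$, the iteration map is then $(1-c_1s)$-Lipschitz on $\mathcal B$.

For small $h$ and $r$, the map moves $\bar\theta$ by $s|\tilde G(\bar\theta)|\le c_1sr_0$, so it sends $\mathcal B$ into itself. It therefore has a unique fixed point in $\mathcal B$, which attracts $\mathcal B$ geometrically. This point lies within $|\tilde G(\bar\theta)|/c_1=O(h+r)$ of $\bar\theta$.

Finally, the open ball of radius $r_0/2$ is forward invariant for $G$. By compactness, the flow of $G$ carries all of $\mathcal C$ into it by a common time $T$. On $[0,T+1]$, the discrete Gronwall inequality keeps the iterates within $O(h+r)$ of that flow. For small $h$ and $r$, they therefore enter $\mathcal B$. ∎

## VII. References

[1] W. Hao, P. C. Heredia, and S. Mou, "Optimal control of nonlinear systems with unknown dynamics," arXiv:2305.15188.

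[2] K. Doya, "Reinforcement learning in continuous time and space," *Neural Computation*, vol. 12, pp. 219–245, 2000.

[3] D. Vrabie, O. Pastravanu, M. Abu-Khalaf, and F. L. Lewis, "Adaptive optimal control for continuous-time linear systems based on policy iteration," *Automatica*, vol. 45, pp. 477–484, 2009.

[4] P. Abbeel, M. Quigley, and A. Y. Ng, "Using inaccurate models in reinforcement learning," *ICML*, 2006.

[5] N. Heess *et al.*, "Learning continuous control policies by stochastic value gradients," *NeurIPS*, 2015.

[6] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290.

[7] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537.

[8] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528.

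[9] "Convergence and robustness of value and policy iteration for the linear quadratic regulator," arXiv:2411.04548.

[10] Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun, "Characterizing robustness in nonlinear optimal control: From stability to optimality," arXiv:2607.07570.

[11] A. Vemula, W. Sun, M. Likhachev, and J. A. Bagnell, "On the effectiveness of iterative learning control," arXiv:2111.09434.

[12] R. Kong and S. Fresca, "Audited gradients, anchored policies: Model-based reinforcement learning for efficient flow control," arXiv:2611.13203.

[13] M. Zhou and J. Lu, "Single timescale actor-critic method to solve the linear quadratic regulator with convergence guarantees," arXiv:2202.00048.

[14] "Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR," arXiv:2612.43293.

[15] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

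[16] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Automat. Control*, vol. 22, pp. 173–179, 1977.

[17] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp.*, vol. 1, pp. 361–379, 1961.

[18] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[19] E. G. Al'brekht, "On the optimal stabilization of nonlinear systems," *J. Appl. Math. Mech.*, vol. 25, pp. 1254–1266, 1961.

[20] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Dover, 2007.

[21] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Ch. II. Springer, 1976.
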